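# Rare hyperedge sizes in directed hypergraphs: shared embeddings, information transfer, and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Null-node augmentation lets directed hyperedges of all sizes share one set of tail and head embeddings. We ask how much a layer, meaning the hyperedges with given tail and head sizes, gains from the other layers. We determine the minimax rate of every layer up to constants, for bounded embeddings and arbitrary known layer sparsities. The maximal sizes and the embedding dimension are fixed, and the lower bounds require the dimension to exceed an explicit threshold. Dimension four suffices when both maximal sizes are two.

In the worst case, a layer with an odd tail or head size is of no use to the others, even if it is observed without noise. One layer with both sizes even and diverging degree makes every other layer estimable from any diverging number of its own hyperedges. Without such a layer, that number must exceed the order of the number of nodes. The gain disappears when enough rank-one components of each sign are allowed. We also give an example in which the FOLD oracle estimator, with a tuning permitted by its theory, is inconsistent on a layer that can be estimated consistently.

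## 1 Introduction

Group interactions come in different sizes, and some sizes are observed much less often than others. Embedding models use the same latent vectors at every size, so that common sizes can inform rare ones. Zhen and Wang (2023) achieve this by padding short hyperedges with a null node. Zhu, Wang and Ren (2026), henceforth ZWR, extend the construction to directed hypergraphs with tails of size at most $p$ and heads of size at most $q$. They also introduce the fusion-penalized estimator FOLD.

The estimation guarantees for these models average over all candidate hyperedges. On $n$ nodes, the largest layer contains all but a fraction $O(1/n)$ of the candidates, so the average says little about the remaining layers. For a layer with order $N$ observed hyperedges, Theorem 1 of ZWR implies a mean squared error of $O(n\log n/N)$. The layer could achieve this alone. When degrees are logarithmic, the bound is vacuous for every layer but the largest.

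Sharing across sizes has been studied in other models. Yuan and Qu (2023) jointly embed pairwise and higher-order links. Nie et al. (2026) use sums of pairwise inner products and show, under an eigenvalue condition, that latent positions attain the rate of the most informative order. The SORHA model (2026) couples two orders with node attributes, and comes with a lower bound for single-order estimators. Representation transfer in regression likewise uses a diversity condition on the source tasks (Tripuraneni, Jin and Jordan, 2021). The parameter space of ZWR has no such condition. To our knowledge, it is not known (i) which of its layers inform which others, (ii) how many hyperedges a rare layer needs, or (iii) what rate is then attainable.

We answer these questions for fixed $p$, $q$ and a sufficiently large fixed embedding dimension, and make three contributions. First, we find the minimax rate of each layer, including its logarithmic factor. Besides the target, only layers with even tail and head sizes enter the formula. Second, we show that the off-diagonal entries of a low-rank tensor control its whole Frobenius norm once a bounded number of indices is removed. This replaces the incoherence assumption commonly used for a missing diagonal (e.g., Zhang, Cai and Wu, 2022). Third, we show that two choices with no effect on ZWR's averaged bounds can destroy the transfer: allowing signed components, and using the largest permitted order of shrinkage.

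The closest ideas come from finite mixtures. There, overlapping components slow the rate of estimation (Chen, 1995), second moments locate the span of the components, and moment matching yields lower bounds (Doss, Wu, Yang and Zhou, 2023). We use these ideas, with layers playing the role of moments. The new difficulties are that each moment has its own noise level, that there are two sides, and that all diagonals are missing.

## 2 Methodology

### 2.1 Layers of the embedding model

Fix $p,q,r\ge1$ and $c_0\ge1$, and put $m=p+q$. Node $i\in[n]$ has a tail embedding $\beta_i\in\mathbb R^r$ and a head embedding $\zeta_i\in\mathbb R^r$. The embeddings are *admissible* if all their norms are at most $c_0$. Let $x_k,y_k\in\mathbb R^n$ be the $k$th columns of the matrices with rows $\beta_i$ and $\zeta_i$.

For $(u,v)\in[p]\times[q]$, the layer $\mathcal E_{uv}$ consists of the pairs $(T,H)$ of disjoint node sets with $|T|=u$ and $|H|=v$. With ZWR's null embeddings $r^{-1/2}\mathbf 1_r$, the model is

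$$
\theta_{T,H}=r^{-(m-u-v)/2}\sum_{k=1}^r\prod_{i\in T}\beta_{ik}\prod_{j\in H}\zeta_{jk},
\qquad A_{T,H}\sim\operatorname{Bernoulli}\{s_{uv}f(\theta_{T,H})\}.
\tag{2.1}
$$

Here $f$ is the logistic function and the observations are independent. The sparsity factors $s_{uv}\in[0,1]$ are known. ZWR take them all equal, and we allow them to differ. Admissibility gives $|\theta_{T,H}|\le B:=c_0^m$.

The expected number of hyperedges in a layer and its average degree have the orders

$$N_{uv}=s_{uv}n^{u+v},\qquad d_{uv}=N_{uv}/n.$$

Fix a target layer $(a,b)$ and write $N=N_{ab}$. Let $\|\cdot\|_{uv}$ be the Euclidean norm over $\mathcal E_{uv}$. We study

$$
\mathcal R_{ab}=\inf_{\hat\theta}\ \sup_{\theta^*}\ \mathbb E\,\frac{\|\hat\theta-\theta^*\|_{ab}^2}{|\mathcal E_{ab}|},
$$

where $\hat\theta$ may use all layers and $\theta^*$ comes from admissible embeddings. Throughout, $n$ is sufficiently large, $1/0=\infty$, and constants depend only on $(p,q,r,c_0)$ unless stated otherwise.

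Call a layer a *donor* if it is not the target and both of its sizes are even. Let $\mathcal D$ be the set of donors, and define

$$
\Gamma=\max\bigl\{\epsilon^2\eta^{2a}\xi^{2b}:\ \epsilon,\eta,\xi\in[0,1],\ \ d_{uv}\,\epsilon^4\eta^{2u}\xi^{2v}\le1\ \text{ for all }(u,v)\in\mathcal D\bigr\}.
\tag{2.2}
$$

Think of a component with tail strength $\eta$ and head strength $\xi$ whose direction is tilted by an angle $\epsilon$. Tilts of different components can cancel to first order, but a donor always sees the second-order term. Thus $\Gamma$ is the largest squared change in the target that the donors miss.

After taking logarithms, (2.2) is a linear program. With no donor, $\Gamma=1$. With a single donor $(u,v)$ of degree $d\ge1$, we have $\Gamma=d^{-\min\{1/2,\,a/u,\,b/v\}}$.

### 2.2 Subspace learning and refitting

Our estimator has three steps. Each fit to data uses least squares over a finite net, as specified in Lemma 1.

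1. Estimate each donor with $s_{uv}>0$ from its own observations, obtaining $\tilde\theta$ (Lemma 2).
2. Choose admissible embeddings minimizing $\sum_{\mathcal D}s_{uv}\|\theta-\tilde\theta\|_{uv}^2$. Keep only the span $U\subset\mathbb R^n$ of their $2r$ columns.
3. For $J\subset[n]$, let $\mathbb R^J$ denote the vectors supported on $J$. Let $S(J)$ be the linear space of arrays on $\mathcal E_{ab}$ obtained from tensors in $(U+\mathbb R^J)^{\otimes(a+b)}$, with tail and head indices each read in increasing order. Fit the target observations over $S(J)$, with $J$ of bounded size.

In Step 3, $J$ is either computed from $U$ or selected using the target data. Section A.3 analyzes both versions. When the target is dense enough, we fit it alone instead.

## 3 Statistical properties

Define

$$
\rho_{ab}=\min\left\{1,\ \ \frac nN,\ \ \frac1N+\min\Bigl(\frac{\log n}{N},\frac1n\Bigr)+\frac1{n^{\min(a,b)}}+\Gamma\right\}.
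\tag{3.1}
$$

**Theorem 1.** *For every fixed $r$ and all sparsity factors, $\mathcal R_{ab}\le C\rho_{ab}$.*

Let $r_0=4$ if $p=q=2$, and $r_0=p^2(q+1)$ otherwise.

**Theorem 2.** *If $r\ge r_0$, then $\mathcal R_{ab}\ge c\rho_{ab}$ for all sparsity factors. This remains true if the estimator is given the exact values of $\theta^*$ on every layer other than the target and the donors.*

The first two entries of (3.1) are the rates of a constant estimate and of the target alone. The four terms of the last entry have separate causes:

- $1/N$ pays for finitely many coefficients that other layers do not determine.
- The logarithmic term pays for locating, or ignoring, one exceptional node.
- $n^{-\min(a,b)}$ comes from a single tail set or head set that behaves exceptionally in the target layer only.
- $\Gamma$ is the error left by the donors.

**Corollary 1.** *Let $r\ge r_0$. Then $\mathcal R_{ab}\to0$ if and only if*

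$$N_{ab}\to\infty\quad\text{and}\quad\max\bigl\{d_{uv}:(u,v)\in\mathcal D\cup\{(a,b)\}\bigr\}\to\infty.$$

One donor of diverging degree therefore lowers the requirement from $N/n\to\infty$ to $N\to\infty$. The donor may be larger or smaller than the target. If $p=1$ or $q=1$, there are no donors, and sharing embeddings does not change the minimax rate of any layer.

For the common sparsity factor of ZWR, only the largest even layer matters.

**Corollary 2.** *Let $p,q\ge2$, $r\ge r_0$ and $s_{uv}=s$ for all $(u,v)$. Put $p_0=2\lfloor p/2\rfloor$ and $q_0=2\lfloor q/2\rfloor$. Then $\mathcal R_{ab}$ has the order of (3.1) with $\Gamma$ replaced by*

$$\bigl(sn^{p_0+q_0-1}\bigr)^{-\gamma},\qquad\gamma=\min\{1/2,\ a/p_0,\ b/q_0\}.$$

Table 1 gives the rates for $p=q=2$ and $r\ge4$, which includes the sizes and dimension in ZWR's numerical work. Layers $(1,2)$ and $(2,1)$ are estimable as soon as the degree diverges. The risk of the pairwise layer stays at $1/n$ while the number of hyperedges grows by a factor of $n$.

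**Table 1.** Orders of mean squared error for $p=q=2$, fixed $r\ge4$, and $d=sn^3$.

| Layer | Bound implied by ZWR | Minimax, $1\le d\le n$ | Minimax, $n\le d\le n^2$ | Minimax, $n^2\le d\le n^3$ |
|---|---|---|---|---|
| $(2,2)$ | $(\log n)/d$ | $1/d$ | $1/d$ | $1/d$ |
| $(1,2)$, $(2,1)$ | $(n\log n)/d$ | $d^{-1/2}$ | $d^{-1/2}$ | $n/d$ |
| $(1,1)$ | $(n^2\log n)/d$ | $1$ | $n/d$ | $1/n$ |

Other terms dominate at larger sizes. For $p=q=4$, $r\ge r_0$ and $s=n^{-5/2}$, layer $(2,2)$ has risk of order $n^{-3/2}\log n$, so the logarithm in (3.1) is needed.

In contrast, the logarithm in ZWR's averaged bound is unnecessary for fixed $r$, as summing Theorem 1 over layers shows. Zhou and Zhu (2026) obtain such a log-free rate for a single fully observed tensor with low-rank mean.

**Remark 1.** The lower bound does not rely on weak communities. If $r\ge r_0+1$, it holds over models with two known, balanced communities on each side that meet ZWR's separation and cohesion requirements; see Section A.4. Some restriction on $r$ is natural. For $r=1$ and $p=q=2$, the layers are tied by the identity $\theta_{i;j}\,\theta_{ii';jj'}=\theta_{ii';j}\,\theta_{i;jj'}$.

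ZWR note that their theory is unchanged if the $k$th summand of (2.1) is multiplied by a fixed sign. For individual layers, the signs are decisive.

**Theorem 3.** *In the signed model with at least $p(q+1)$ signs of each kind, $\mathcal R_{ab}\asymp\min\{1,n/N\}$. This holds even if all other layers of $\theta^*$ are known exactly.*

We finally turn to FOLD. Let $\ell$ be the total log-likelihood and $\phi$ the number of candidate hyperedges. ZWR's *oracle estimator* minimizes

$$-\ell/\phi+\lambda_1\|\beta-\mathbf B\|_F^2+\lambda_2\|\zeta-\mathbf Z\|_F^2$$

over admissible embeddings and over matrices $\mathbf B,\mathbf Z$ whose rows are constant on the true communities. It is the local minimizer of FOLD for which they prove guarantees, and they allow $\lambda_1,\lambda_2\le C_1r\log n/n^m$. Their conditions involve the separation $\Delta_n$ between community profiles and the largest distance $\varsigma_n$ from an embedding to its community mean.

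**Theorem 4.** *Let $p=q=2$, $r\ge2$, $s_{uv}=s$, and let $n$ be a multiple of four. Suppose that $d=sn^3\to\infty$, $\log d=o(\log n)$, and $\lambda_1=\lambda_2=C_1r\log n/n^4$ for a constant $C_1>0$. For each fixed $\kappa\in(0,1/2]$ there is a model with two equal communities on each side, $\Delta_n$ a positive absolute constant, and $\varsigma_n=\kappa$, with the following property. With probability tending to one, every oracle estimator has mean squared error at least $c(\kappa)>0$ on layer $(2,1)$.*

By Theorem 1, this layer can be estimated at rate $d^{-1/2}$. When $\kappa$ is small and $d/\log n$ is large, ZWR's Conditions 1–3 hold for suitable fusion parameters, so the same fit recovers the communities exactly. There is no conflict with their averaged bounds. The failure arises because the penalty, rather than the short hyperedges, determines the relative scale of the tail and head columns.

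## 4 Discussion

For bounded embeddings of sufficiently large fixed dimension, the worst-case benefit of sharing comes entirely from layers with even tail and head sizes. These layers identify a subspace, and the target needs its own observations for the coefficients within it.

The least favorable models have nearly parallel or localized columns, so well-conditioned embeddings may permit more transfer. We have not determined the sharp rates for $r<r_0$ or for growing $r$, nor whether the unpenalized maximum likelihood estimator attains (3.1). Our estimator uses exhaustive search, and we make no claim of computational efficiency.

## Supplementary Material

### A.1 Estimation within one layer

Say that $S\subset\mathbb R^{\mathcal E}$ has *dimension at most* $D\ge1$ if, for all $\delta>0$ and $t\ge2$, every $\delta$-separated subset of $S$ with diameter at most $t\delta$ has at most $t^D$ points. We use two examples.

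- By comparison of volumes, a union of $M$ subspaces of dimension at most $k$ has dimension at most $3k+\log_2M$.
- Tensors of order at most $m$, sides at most $n$ and CP rank at most $r$ have dimension at most $Cn$. Indeed, their differences have multilinear ranks at most $2r$. The unit ball of such tensors has an $\varepsilon$-cover of size $(C/\varepsilon)^{Cn}$, obtained by discretizing the orthonormal factors and the core (Rauhut, Schneider and Stojanac, 2017).

The first lemma is a version of the classical argument of Le Cam (1973) and Birgé (1983).

**Lemma 1.** *Let $A_\omega\sim\operatorname{Bernoulli}\{sf(\theta^*_\omega)\}$ independently for $\omega\in\mathcal E$, with $s>0$ and $\theta^*\in[-B,B]^{\mathcal E}$. Given $S$ of dimension at most $D$ and $\tau\ge0$, there is an estimator with values in $[-B,B]^{\mathcal E}$ such that*

$$\mathbb E\exp\{cs\|\hat\theta-\theta^*\|^2\}\le\exp\{C(D+s\tau^2)\}$$

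*whenever $\theta^*$ lies within $\tau$ of a point of $S$.*

*Proof.* Let $K$ consist of the points of the cube within $\tau$ of a point of $S$. If $K$ is empty, return zero. Put $\kappa_0=\min_{[-B,B]}f'$, $c_1=\kappa_0^2/70$, and $\delta=4\tau+\{3D/(c_1s)\}^{1/2}$. Let $\hat\theta$ minimize $\|A-sf(\theta)\|$ over a maximal $\delta$-separated subset of $K$. Choose a net point $\theta_0$ within $\delta$ of $\theta^*$.

Consider a net point $\theta$ with $\|\theta-\theta_0\|\ge4\delta/\kappa_0$, and put $g=f(\theta)-f(\theta_0)$. Then $\|g\|\ge\kappa_0\|\theta-\theta_0\|\ge4\delta$. The event $\hat\theta=\theta$ implies

$$\langle A-sf(\theta^*),g\rangle\ge s\|g\|^2/2-s\delta\|g\|\ge s\|g\|^2/4.$$

The summands on the left are centered and bounded by one, with total variance at most $s\|g\|^2$. Bernstein's inequality gives

$$\Pr(\hat\theta=\theta)\le e^{-s\|g\|^2/35}\le e^{-2c_1s\|\theta-\theta_0\|^2}.$$

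Move the net points within $(j+1)\delta$ of $\theta_0$ into $S$, each by at most $\delta/4$. The result is $\delta/2$-separated with diameter at most $(4j+5)\delta/2$, so there are at most $(4j+5)^D$ such points. Hence

$$\mathbb E e^{c_1s\|\hat\theta-\theta_0\|^2}\le e^{16c_1s\delta^2/\kappa_0^2}+\sum_{j\ge1}(4j+5)^De^{-3Dj^2}.$$

The sum is less than one. The triangle inequality completes the proof. ∎

**Lemma 2.** *If $s_{uv}>0$, there is an estimator based on layer $(u,v)$ alone with $\mathbb E\exp\{cs_{uv}\|\tilde\theta-\theta^*\|_{uv}^2\}\le e^{Cn}$. The same holds in the signed model.*

*Proof.* We average over partitions, a device used for tensor norms by Brubaker and Vempala (2009). For a coloring $\chi:[n]\to[u+v]$, let $\mathcal E_\chi$ contain the pairs $(T,H)$ in which $T$ has one node of each of the first $u$ colors and $H$ has one of each remaining color. This is a product set on which $\theta^*$ has CP rank at most $r$. Lemma 1 with $\tau=0$ gives an estimator $\hat\theta^\chi$ on it.

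Each pair belongs to $\mathcal E_\chi$ for a fraction $\pi=u!\,v!/(u+v)^{u+v}$ of the colorings. Estimate it by the average of $\hat\theta^\chi$ over those colorings. By convexity,

$$\pi\|\tilde\theta-\theta^*\|_{uv}^2\le\operatorname{average}_\chi\|\hat\theta^\chi-\theta^*|_{\mathcal E_\chi}\|^2.$$

Apply Jensen's inequality to the exponential. ∎

### A.2 Recovering the diagonal

To *peel* vectors $z_1,\dots,z_n\in\mathbb R^R$, select among them a basis of their span with maximal volume, remove it, and repeat. By Cramer's rule, every remaining vector is a combination of each removed basis with coefficients in $[-1,1]$. Such bases are the barycentric spanners of Awerbuch and Kleinberg (2008). We take the basis to be empty if no nonzero vector remains.

**Lemma 3.** *For every subspace $E\subset\mathbb R^n$ of dimension at most $R$, there is a set $J\subset[n]$ with $|J|\le4m^3R^3$ such that, for all $j\le m$ and $M\in E^{\otimes j}$,*

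$$\sum_{i_1,\dots,i_j\notin J}M_{i_1\cdots i_j}^2\le(2m)^j\sum_{i_1,\dots,i_j\ \mathrm{distinct}}M_{i_1\cdots i_j}^2.$$

*Proof.* Let the columns of $Z\in\mathbb R^{n\times R}$ span $E$. Denote its rows by $z_i$, and put $G(I)=\sum_{i\in I}z_iz_i^\top$. With $L=4m^2R^2$, peel $mL$ bases. Group their indices into $J_1,\dots,J_m$, with $L$ bases in each group, and let $J$ be the union.

By Cauchy–Schwarz, $z_iz_i^\top\preceq R\,G(I)$ for every $i\notin J$ and every removed basis $I$. Therefore $z_iz_i^\top\preceq(R/L)G(J_l)$ for each $l$. Put $Q_l=G(J_l)+G(J^c)$ and $z_{il}=Q_l^{-1/2}z_i$, with the inverse taken on the range of $Q_l$. Then

$$\|z_{il}\|^2\le R/L\quad(i\notin J),\qquad\sum_{i\notin J}\|z_{il}\|^2\le R.$$

Assign the elements of $J^c$ independently and uniformly to sets $K_1,\dots,K_m$. We have

$$
\mathbb E\sum_{l=1}^m\Bigl\|\sum_{i\notin J}\bigl(1\{i\in K_l\}-\tfrac1m\bigr)z_{il}z_{il}^\top\Bigr\|_F^2
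\le\frac1m\sum_{l=1}^m\sum_{i\notin J}\|z_{il}\|^4\le\frac{R^2}{L}=\frac1{4m^2}.
$$

Some assignment thus satisfies $G(K_l)\succeq G(J^c)/m-Q_l/(2m)$ for every $l$. The disjoint sets $I_l=J_l\cup K_l$ then satisfy $G(I_l)\succeq G(J^c)/(2m)$.

Write $M=Z^{\otimes j}h$. Its sum of squares over $I_1\times\dots\times I_j$ involves only distinct indices, and equals

$$h^\top\{G(I_1)\otimes\dots\otimes G(I_j)\}h\ \ge\ (2m)^{-j}\,h^\top G(J^c)^{\otimes j}h.$$

The last quadratic form is the sum of squares over $(J^c)^j$. ∎

### A.3 Proof of Theorem 1

Put $J_0=4m^3(4r)^3$. Let $\hat\beta,\hat\zeta$ be the embeddings from Step 2, with columns $\hat x_k,\hat y_k$ and associated array $\theta^\circ$. Let $\hat J$ be the indices of $J_0+1$ bases peeled from the vectors $(\hat\beta_i,\hat\zeta_i)\in\mathbb R^{2r}$. In this section $x_k,y_k$ are the true columns.

**Lemma 4.** *Suppose that $s_{uv}\|\theta^\circ-\theta^*\|_{uv}^2\le Cn$ for all donors. Then, on the target layer:*

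*(i) for some $J$ with $|J|\le J_0$, $\ \operatorname{dist}^2(\theta^*,S(J))\le C'n^{a+b}(\Gamma+n^{-\min(a,b)})$;*

*(ii) $\operatorname{dist}^2(\theta^*,S(\hat J))\le C'n^{a+b}(\Gamma+n^{-1})$.*

*Proof.* Apply Lemma 3 to the span of all $4r$ true and fitted columns, obtaining $J$. A bar will mean that coordinates in $J$ are set to zero. For each donor,

$$
s_{uv}\Bigl\|\sum_{l=1}^r\bar x_l^{\otimes u}\otimes\bar y_l^{\otimes v}-\sum_{l=1}^r\bar{\hat x}_l^{\otimes u}\otimes\bar{\hat y}_l^{\otimes v}\Bigr\|_F^2\le Cn.
\tag{A.1}
$$

Fix $k$, and let $w$ be the component of $\bar x_k$ orthogonal to $\bar U$. Thus $\|w\|=\operatorname{dist}(x_k,U+\mathbb R^J)$. Take the inner product of the difference in (A.1) with

$$V=w^{\otimes2}\otimes\bar x_k^{\otimes(u-2)}\otimes\bar y_k^{\otimes v}.$$

The fitted terms vanish. Every true term is nonnegative because $u$ and $v$ are even, and the $k$th true term equals $\|V\|_F^2$. Cauchy–Schwarz gives

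$$s_{uv}\|w\|^4\|\bar x_k\|^{2u-4}\|\bar y_k\|^{2v}\le Cn.\tag{A.2}$$

We claim that

$$\|w\|^2\|x_k\|^{2a-2}\|y_k\|^{2b}\le Cn^{a+b}(\Gamma+n^{-\min(a,b)}).\tag{A.3}$$

Deleting $J$ changes each squared column norm by at most $c_0^2J_0$. If $\|\bar x_k\|<1$ or $\|\bar y_k\|<1$, one of the two full columns has bounded norm. The left side of (A.3) is then at most $Cn^{\max(a,b)}$, as required.

Otherwise, the barred and full norms are comparable. Set

$$\epsilon=\frac{\|w\|}{\|\bar x_k\|},\qquad\eta=\frac{\|\bar x_k\|}{c_0\sqrt n},\qquad\xi=\frac{\|\bar y_k\|}{c_0\sqrt n}.$$

These lie in $[0,1]$, and (A.2) gives $d_{uv}\epsilon^4\eta^{2u}\xi^{2v}\le C$ for every donor. Dividing $\epsilon$ by a constant makes the triple feasible in (2.2). Hence $\epsilon^2\eta^{2a}\xi^{2b}\le C\Gamma$, which proves (A.3). Exchanging tails and heads gives the analogous bound for $y_k$.

For any orthogonal projection $P$ and vectors $x,y$,

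$$
\begin{aligned}
\|(I-P^{\otimes(a+b)})(x^{\otimes a}\otimes y^{\otimes b})\|_F^2
\le{}&a\|x-Px\|^2\|x\|^{2a-2}\|y\|^{2b}\\
&+b\|y-Py\|^2\|x\|^{2a}\|y\|^{2b-2}.
\end{aligned}
\tag{A.4}
$$

Projecting onto $U+\mathbb R^J$ and summing over $k$ proves (i).

For (ii), choose $h\in U$ with $\bar x_k=\bar h+w$. One of the $J_0+1$ bases defining $\hat J$ avoids $J$. On its indices, $|h_i|\le c_0+\|w\|$. Since $h_i$ is a linear function of $(\hat\beta_i,\hat\zeta_i)$, the peeling property gives $|h_i|\le2r(c_0+\|w\|)$ for all $i\notin\hat J$. The vector $x_k-h$ equals $w$ outside $J$, and $J$ has bounded size. Therefore

$$\operatorname{dist}(x_k,U+\mathbb R^{\hat J})\le C(\|w\|+1).$$

The same argument applies to $y_k$. In (A.4), the added constant contributes at most $Cn^{a+b-1}$. ∎

The zero estimator has bounded risk, and Lemma 2 gives risk $Cn/N$. It remains to attain the third entry of (3.1) when $N>0$.

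By Lemma 2, with probability at least $1-Ce^{-n}$ all donors satisfy $s_{uv}\|\tilde\theta-\theta^*\|_{uv}^2\le Cn$. The true embeddings are feasible in Step 2, so the hypothesis of Lemma 4 holds on this event.

Condition on the donors, which are independent of the target. Apply Lemma 1 either to $S(\hat J)$, which has bounded dimension, or to $\bigcup_{|J|\le J_0}S(J)$, which has dimension $O(\log n)$. Take $\tau^2$ to be the corresponding deterministic bound in Lemma 4. The two risks are at most

$$C\Bigl(\frac1N+\frac1n+\Gamma\Bigr)\qquad\text{and}\qquad C\Bigl(\frac{\log n}N+\frac1{n^{\min(a,b)}}+\Gamma\Bigr).$$

The exceptional event is absorbed because the loss is bounded. Use the first estimator if $1/n\le(\log n)/N$, and the second otherwise. ∎

### A.4 Proofs of Theorems 2 and 3

We first construct coefficients that change the target while concealing the change from other layers.

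**Lemma 5.** *There are constants $\alpha_0,\kappa_1>0$ with the following properties, for all $(u,v)\in[p]\times[q]$.*

*(i) For $0\le\alpha\le\alpha_0$, there are $2p\lceil q/2\rceil$ uniformly bounded pairs $(t_k(\alpha),\nu_k)$ with*

$$\sum_kt_k(\alpha)^u\nu_k^v=\sum_kt_k(0)^u\nu_k^v+\alpha\,1\{(u,v)=(a,b)\}.$$

*(ii) There are at most $r_0$ triples $(t_k,\sigma_k,\nu_k)$ whose moments $\mu_j(u,v)=\sum_k\sigma_k^jt_k^{u-j}\nu_k^v$ satisfy*

$$\mu_1(u,v)=\kappa_1\,1\{(u,v)=(a,b)\},$$

*and $\mu_j(u,v)=0$ for $2\le j\le u$ unless both $u$ and $v$ are even.*

*Proof.* Take sets $\mathsf X,\mathsf Y\subset\mathbb R$, both symmetric about zero, with $|\mathsf X|=p$, $|\mathsf Y|=2\lceil q/2\rceil$ and $0\notin\mathsf Y$. By Vandermonde's determinant, the $pq$ functions $t^{u-1}\nu^v$ are linearly independent on $\mathsf X\times\mathsf Y$.

For (i), start with the points of this grid. The map $(t_k)_k\mapsto(\sum_kt_k^u\nu_k^v)_{u,v}$ has surjective derivative there. Its image on a bounded neighborhood therefore contains a neighborhood of its initial value.

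For (ii), choose $g$ on the grid with $\sum g(t,\nu)t^{u-1}\nu^v=1\{(u,v)=(a,b)\}$. Let $P_j=\sum_{t\in\mathsf X}t^j$, so that $P_j=0$ for odd $j$. The first $p$ power sums have an invertible Jacobian at the points of $\mathsf X$. For all small $h$, there is thus a multiset $\Sigma(h)$ of $p$ reals with sum $h$ and with $j$th power sum $P_j$ for $2\le j\le p$.

Use the triples $(t,\sigma,\nu)$ with $(t,\nu)$ in the grid and $\sigma\in\Sigma(\kappa_1g(t,\nu))$, where $\kappa_1$ is small. There are at most $p^2(q+1)$ of them, and $\mu_1$ is as required. For $j\ge2$,

$$\mu_j(u,v)=P_jP_{u-j}\sum_{\nu\in\mathsf Y}\nu^v,$$

which vanishes unless $j$, $u-j$ and $v$ are all even.

When $p=q=2$, use instead the four triples with $t,\nu\in\{\pm1\}$ and $\sigma=t^{a-1}\nu^b$. They have the stated moments with $\kappa_1=4$. ∎

For two models with entries in $[-B,B]$, bounding Bernoulli divergences by chi-squared divergences gives

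$$\operatorname{KL}(\theta,\theta')\le C\sum_{u,v}s_{uv}\|\theta-\theta'\|_{uv}^2.$$

We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5, Lemma 2.9).

- If $M\ge2$ models have pairwise target loss at least $\delta$ and pairwise divergence at most $(\log M)/16$, the minimax risk is at least $c\delta$.
- There is a family $\mathcal W$ of at least $2^{n/8}$ subsets of $[n]$ with pairwise symmetric differences of size at least $n/8$. We order each pair so that $|W\setminus W'|\ge n/16$.

In the constructions below, unused columns are zero. All other columns are multiplied by one small fixed constant to ensure admissibility. This only multiplies each layer by a constant, which we suppress. We write $c_*$ for a sufficiently small constant.

**Proof of Theorem 2.** It suffices to prove the lower bound $c\min\{1,n/N,\omega\}$ for each of the four summands $\omega$ in (3.1). In every family below, layers other than the target and the donors are identical across members. Revealing them therefore changes nothing.

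*The term $1/N$.* Take $x_k=t_k(\alpha)\mathbf 1$ and $y_k=\nu_k\mathbf 1$ from Lemma 5(i), with $\alpha=0$ or $\alpha=c_*\min\{1,N^{-1/2}\}$. Only the target changes. The loss is of order $\alpha^2$ and the divergence is at most $CN\alpha^2$. This gives $c\min\{1,1/N\}$.

For the next two terms, use Lemma 5(ii) and put

$$x_k=\eta(t_k\mathbf 1+\epsilon\sigma_k\mathbf 1_W),\qquad y_k=\xi\nu_k\mathbf 1.$$

Expanding the product over the tail gives, on layer $(u,v)$,

$$\theta_{T,H}\propto\eta^u\xi^v\sum_{j=0}^u\binom{|T\cap W|}{j}\epsilon^j\mu_j(u,v).\tag{A.5}$$

*The logarithmic term.* Set $\eta=\xi=1$ and let $W$ range over the $n$ singletons. Terms with $j\ge2$ vanish, so only the target depends on $W$. Pairwise losses are of order $\epsilon^2/n$, and divergences are at most $CN\epsilon^2/n$. Taking $\epsilon^2=c_*\min\{1,n\log n/N\}$ gives $c\min\{1/n,(\log n)/N\}$.

*The term $\Gamma$.* Let $(\epsilon_0,\eta,\xi)$ attain (2.2). Put $\epsilon^2=c_*\epsilon_0^2\min\{1,n/(N\Gamma)\}$, and let $W$ range over $\mathcal W$. By (A.5), the divergence between two members is at most

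$$CN\epsilon^2\eta^{2a}\xi^{2b}+C\sum_{\mathcal D}N_{uv}\epsilon^4\eta^{2u}\xi^{2v}\le Cc_*n.$$

A constant fraction of the target pairs have $T\subset W\setminus W'$. On these pairs, the two models differ by a fixed multiple of $\eta^a\xi^b\{a\kappa_1\epsilon+O(\epsilon^2)\}$. Since $\epsilon^2\le c_*$, the linear term dominates. The loss, and hence the minimax risk, is at least $c\min\{\Gamma,n/N\}$.

*The term $n^{-\min(a,b)}$.* Suppose $a\le b$; otherwise exchange the two sides in this construction. For each $j\in[a]$ and $(t,\nu)\in[j]\times[q]$, use one component

$$x=(\underbrace{t,\dots,t}_{j-1},\ g_j(t,\nu),\ 0,\dots,0)^\top,\qquad y=\epsilon\nu\mathbf 1_W,\qquad W\in\mathcal W.$$

Entries with $T\not\subset[a]$ vanish. If $T\subset[a]$ has size $u$ and largest element $j$, the entry in layer $(u,v)$ is proportional to

$$
\epsilon^v1\{H\subset W\}\Bigl\{\sum_{t\le j,\ \nu\le q}g_j(t,\nu)t^{u-1}\nu^v+\sum_{j'=j+1}^{a}\ \sum_{t\le j',\ \nu\le q}t^u\nu^v\Bigr\}.
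$$

For each $j$, Vandermonde's determinant lets us choose $g_j$ so that the expression in braces equals $1\{(u,v)=(a,b)\}$ for all $u\le j$ and $v\le q$. All other layers then vanish, and the target is proportional to $\epsilon^b1\{T=[a],\,H\subset W\}$.

Pairwise losses are of order $\epsilon^{2b}n^{-a}$, and divergences are at most $CN\epsilon^{2b}n^{-a}$. Choose $\epsilon^{2b}n^{-a}=c_*\min\{n^{-a},n/N\}$ to obtain the bound.

This construction uses $qa(a+1)/2$ columns, or $pb(b+1)/2$ when $b<a$. Both numbers are at most $p^2(q+1)$. When $p=q=2$, it uses two columns unless $(a,b)=(2,2)$. In that case $\Gamma=1$ and the construction is not needed. ∎

For Remark 1, add to every member of every family the same component $x=y=\tfrac12\mathbf 1_{[\lfloor n/2\rfloor]}$, and use the two halves as communities. Differences between members are unchanged. If the common scaling of the other columns is small, then $\Delta_n$ is bounded below and $\varsigma_n/\Delta_n$ is as small as desired.

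**Proof of Theorem 3.** The upper bound follows from Lemma 2 and the zero estimator. For the lower bound, use Lemma 5(i). Give the positive components the columns $x_k=\epsilon t_k(\alpha_0)\mathbf 1_W$ and $y_k=\nu_k\mathbf 1$. Give the negative components the columns $x_k=\epsilon t_k(0)\mathbf 1_W$ and $y_k=\nu_k\mathbf 1$.

All layers vanish except the target, which is proportional to $\epsilon^a1\{T\subset W\}$. As $W$ ranges over $\mathcal W$, pairwise losses are of order $\epsilon^{2a}$ and divergences are at most $CN\epsilon^{2a}$. Take $\epsilon^{2a}=c_*\min\{1,n/N\}$. ∎

### A.5 Proofs of the corollaries

For a donor $(u,v)$ and $\gamma=\min\{1/2,a/u,b/v\}\ge1/m$, we have

$$\epsilon^2\eta^{2a}\xi^{2b}\le(\epsilon^4\eta^{2u}\xi^{2v})^\gamma\quad\text{on }[0,1]^3.$$

Thus $\Gamma\le d_{uv}^{-\gamma}$. Put $d_+=\max(\{1\}\cup\{d_{uv}:(u,v)\in\mathcal D\})$. The triple $(d_+^{-1/4},1,1)$ is feasible, so

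$$d_+^{-1/2}\le\Gamma\le d_+^{-1/m}.$$

Corollary 1 follows from these bounds and (3.1).

For Corollary 2, put $d_0=sn^{p_0+q_0-1}$, which is at least the degree of every donor. If $d_0\le1$ or $(a,b)=(p_0,q_0)$, both versions of (3.1) equal $\min\{1,n/N\}$. Otherwise $\Gamma\le d_0^{-\gamma}$, and it remains to show that $d_0^{-\gamma}\le\Gamma+n^{-\min(a,b)}$.

If $\gamma=1/2$, this follows from $\Gamma\ge d_+^{-1/2}$. If $\gamma=a/p_0$, take $\epsilon=\xi=1$ and $\eta^2=d_0^{-1/p_0}$, so that $\eta^{2a}=d_0^{-\gamma}$. When $n\eta^2<1$, this value is below $n^{-a}$. When $n\eta^2\ge1$, the triple is feasible, because

$$d_{uv}\eta^{2u}=sn^{v-1}(n\eta^2)^u\le sn^{q_0-1}(n\eta^2)^{p_0}=1.$$

The case $\gamma=b/q_0$ is symmetric. ∎

### A.6 Proof of Theorem 4

Use the two halves of $[n]$ as communities on both sides. Choose $w\in\{\pm1\}^n$ with sum zero on each half, and put $\epsilon=\kappa^2/(4c_0)$. The nonzero true columns are

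$$x_1=y_1=\tfrac12\mathbf 1_{[n/2]},\qquad x_2=\kappa w,\qquad y_2=\epsilon\mathbf 1.$$

The tensor built from the community means has one nonzero entry, equal to $1/16$. Hence $\Delta_n$ is a positive absolute constant, and $\varsigma_n=\kappa$.

We first bound the possible gain in likelihood. Take a net of admissible embeddings with rowwise mesh $1/d$ and at most $(Cd)^{2nr}$ points. Each likelihood ratio against the truth has mean one. By Markov's inequality and a union bound, all log-likelihood ratios on the net are at most $Cn\log d$, with probability at least $1-e^{-n}$.

The derivative of a single log-likelihood term with respect to $\theta_{T,H}$ is bounded by $C(A_{T,H}+s)$. These bounds sum to $O_p(nd)$, so rounding to the net changes $\ell$ by $O_p(n)$, uniformly. Consequently,

$$\sup_\theta\{\ell(\theta)-\ell(\theta^*)\}=O_p(n\log d)=o_p(n\log n).$$

Now consider the competitor obtained by replacing $(x_2,y_2)$ with $(\epsilon w,\kappa\mathbf 1)$, with community means as its centers. It has the same $(2,2)$ layer as the truth. The other layers have $O(n^3)$ candidates, so its log-likelihood differs from $\ell(\theta^*)$ by $O_p(d)$. Its total squared distance to its centers is $n\epsilon^2$.

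Since $\phi\lambda_1\asymp\log n$, comparison with this competitor shows that every oracle estimator satisfies

$$\|\hat\beta-\hat{\mathbf B}\|_F^2\le n\epsilon^2+o_p(n)\le2n\epsilon^2$$

with probability tending to one. The columns of $\hat{\mathbf B}$ are orthogonal to $w$, so $\sum_k\langle\hat x_k,w\rangle^2\le2n^2\epsilon^2$.

Consider the functional

$$F=n^{-3}\sum_k\langle x_k,w\rangle^2\langle y_k,\mathbf 1\rangle.$$

It equals $\kappa^2\epsilon$ at the truth, and it is at most $2c_0\epsilon^2=\kappa^2\epsilon/2$ at the oracle estimator. Tuples with repeated indices contribute $O(1/n)$, so

$$F=2\sqrt r\,n^{-3}\sum_{(\{i,i'\},\{j\})\in\mathcal E_{21}}w_iw_{i'}\theta_{ii';j}+O(1/n).$$

Cauchy–Schwarz now bounds the mean squared error on layer $(2,1)$ below by a positive constant depending on $\kappa$. ∎
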